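# The Price of Merging Clusters in Support Cluster Machines and Two-Stage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A support cluster machine is a Support Vector Machine (SVM) trained on the centroids of a partition of the data. It becomes an exact method if the clusters cut by the margin are split and training is repeated. It stays small if clusters with equal multipliers are merged. Stochastic programming uses the same scheme under the name of the adaptive partition method.

We show that its convergence is governed by the time between merges. If merges are polynomially many rounds apart, the optimal value is reached to accuracy $\varepsilon$ in a number of rounds polynomial in the size of the model and in $\log(1/\varepsilon)$. This holds for every polyhedral convex loss, including two-stage stochastic linear programs with fixed recourse, and for every distribution with a finite mean. The previous general bound was exponential in the dimension. If clusters are merged every $\tau$ rounds, then $2^{\Omega(p/\tau)}$ rounds can be needed in dimension $p$, even on separable data with one positive sample. No choice of $\tau$ keeps both the rounds and the clusters polynomial.

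**Categories and Subject Descriptors:** I.5.2 [Pattern Recognition]: Design Methodology; G.1.6 [Numerical Analysis]: Optimization

**General Terms:** Algorithms, Theory

**Keywords:** Support Vector Machines, Clustering, Adaptive Partition, Stochastic Programming, Large Scale

## 1. INTRODUCTION

We study how many rounds of coarse-to-fine clustering it takes to solve a large learning problem, and how much of the clustering may be forgotten on the way.

### 1.1 Motivation

Yuan, Li and Zhang [18] proposed Support Cluster Machines (SCMs) for learning video concepts from large imbalanced data. They cluster the samples, train on one representative per cluster, discard the samples far from the boundary, and repeat. Their theorems bound the error of one round. They do not cover the iteration, and the authors show by example that discarding can lose true support vectors.

Both steps have safe counterparts. One can split the clusters that the current margin cuts, and one can merge the inactive clusters instead of discarding them. The resulting procedure needs no step size or stabilizing term. Versions of it are used for SVMs [13], stochastic programming [15] and mine scheduling [1], and they are reported to finish in few rounds. The known guarantees do not explain this speed, and they do not say whether merging preserves it.

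### 1.2 Our Results

1. **Splitting converges in polynomially many rounds for all polyhedral losses** (Theorems 1 and 2). The loss may have exponentially many pieces, and the data may be an arbitrary distribution. For two-stage stochastic linear programs with $p$ first-stage variables, the known bound was of order $(1/\varepsilon)^p$ [8]. For convergence of the optimal value we replace it by a polynomial in the dimensions times $\log^2(1/\varepsilon)$. Sufficiently infrequent merges do no harm.

2. **Frequent merging takes exponential time** (Theorem 3). With a merge every $\tau$ rounds, the value can stay below 60% of the optimum for $2^{\Omega(p/\tau)}$ rounds on only $O(p)$ samples. This happens for a separable SVM and for a linear program. The case $\tau=1$ covers the merging rule of Song and Luedtke [15] and the coarsening rule of Bienstock and Zuckerberg [1].

3. **No merging period avoids a superpolynomial cost** (Theorem 4). For every $\tau$, some data set forces $2^{\Omega(\sqrt p)}$ rounds or $2^{\Omega(\sqrt p)}$ clusters.

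### 1.3 Organization

Section 2 fixes the model, and Section 3 reviews splitting and merging. Section 4 states the algorithm and the theorems. Section 5 constructs the hard data sets, and Section 6 lists what remains open. All proofs are in the appendix.

## 2. PRELIMINARIES

### 2.1 Polyhedral Losses

A sample $\xi$ has law $\mu$ and carries an integrable $q\times(p+1)$ matrix $A=A(\xi)$. Let $\mathcal U\subset\mathbb R^p$ be compact and convex, and let $g$ be continuous and convex on $\mathcal U$. Let $\Lambda\subset\mathbb R^q$ be a polytope with $N$ vertices. Writing $\hat u=(u,1)$, we consider

$$F^*=\min_{u\in\mathcal U}F(u),\qquad F(u)=g(u)+\mathbb E\,\sigma(A\hat u),\qquad \sigma(r)=\max_{\lambda\in\Lambda}\langle\lambda,r\rangle. \tag{1}$$

The scale of the problem is $R=\mathbb E\|A\|$, where $\|\cdot\|$ is the seminorm

$$\|M\|=\max_{u\in\mathcal U,\ \lambda,\lambda'\in\Lambda}|\langle\lambda-\lambda',M\hat u\rangle|.$$

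We assume $R>0$. Let $d\le p+1$ be the dimension spanned by the rows of all the matrices $A(\xi)$. Let $D\le qd$ be the dimension spanned by the matrices themselves.

*SVMs.* Let $\mu$ be uniform on $n$ labelled samples from both classes. Take

$$u=(\mathbf w,b),\quad g=\tfrac12\|\mathbf w\|_2^2,\quad \Lambda=[0,1],\quad A\hat u=Cn\big(1-y(\langle\mathbf w,\Phi(\mathbf x)\rangle+b)\big).$$

Here $D=d$ is at most the feature dimension plus two. With $\varrho=\max_i\|\Phi(\mathbf x_i)\|_2$, define $\mathcal U$ by $\|\mathbf w\|_2\le2\sqrt{Cn}$ and $|b|\le2+2\varrho\sqrt{Cn}$. These constraints are inactive in all the SVM problems below, and $R=O(Cn(1+\varrho\sqrt{Cn}))$. Multiclass hinge losses are obtained by taking a simplex for $\Lambda$.

*Two-stage stochastic linear programs.* The loss is the recourse cost $\min\{\langle f,y\rangle: Wy=A\hat u,\ y\ge0\}$, where $f$ and the full row rank matrix $W$ are fixed. We assume that this cost is finite for all $\xi$ and all $u\in\mathcal U$. By duality it has the form in (1), with $\Lambda$ the convex hull of the vertices of $\{\lambda:W^T\lambda\le f\}$. Then $\log_2N$ is at most the number of second-stage variables.

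### 2.2 Support Cluster Machines

For a finite partition $\pi$ of the samples into measurable clusters, the *cluster problem* is

$$v(\pi)=\min_{u\in\mathcal U}F_\pi(u),\qquad F_\pi(u)=g(u)+\sum_{c\in\pi}\sigma\big(\mathbb E[A\mathbf 1_c]\,\hat u\big). \tag{2}$$

For SVMs, each cluster has one label, and (2) is the primal of the SCM of [18] with centroids as representatives. Since $\sigma$ is sublinear, $F_\pi\le F$. Using the maximizer of each cluster for all its members shows that $F\le F_\pi+R$.

A *multiplier* of (2) is a $\Lambda$-valued function $\beta(\xi)$, constant on each cluster, such that

$$g(u)+\mathbb E\langle\beta,A\hat u\rangle\ge v(\pi)\quad\text{for all }u\in\mathcal U. \tag{3}$$

For SVMs, $C\beta$ is the usual dual variable per sample. Likewise, (1) has a measurable $\Lambda$-valued multiplier $\alpha^*$ with

$$g(u)+\mathbb E\langle\alpha^*,A\hat u\rangle\ge F^*\quad\text{for all }u\in\mathcal U. \tag{4}$$

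Both exist by the minimax theorem, because the attainable vectors $\mathbb E[A^T\alpha]$ form a compact convex set.

## 3. THE EFFECTS OF SPLITTING AND MERGING

### 3.1 Splitting

Yu *et al.* [17] and Boley and Cao [3] expand the clusters near the boundary of an SVM. Park and Klabjan [13] split every cluster along the current margin, and they prove monotone and finite convergence. In stochastic programming, the refinement of bounds such as (2) is classical [2]. Espinoza and Moreno [7] and Song and Luedtke [15] split clusters of scenarios by their optimal dual vertex. Ramirez-Pico and Moreno [14] extend this to continuous distributions.

Two kinds of guarantee are known. Without merging, $n$ samples allow at most $n$ rounds. In addition, the model (2) dominates the cutting-plane model built at the same iterates, so it inherits the cutting-plane bounds. These are proportional to $1/\varepsilon$ for strongly convex $g$ [16]. In general they are of order $(1/\varepsilon)^p$, as in the analysis of Forcier and Leclère [8].

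### 3.2 Merging

The number of clusters can double in each round. To control it, Song and Luedtke [15] merge clusters with equal multipliers. The coarsening step of the Bienstock–Zuckerberg algorithm [1, 12] is the same operation. By (3), a partition on whose clusters $\beta$ is constant has value at least $v(\pi)$, so no progress is lost. For the hinge loss, merging by a basic multiplier leaves only $O(d)$ clusters.

Exponential examples are known for the simplex method [10], SVM regularization paths [9] and Wolfe's algorithm [6]. These do not transfer directly, since a cluster problem receives all the violating samples at once. We know of no earlier superpolynomial lower bound for the merging rule.

## 4. OVERALL APPROACH

Algorithm 1 has one parameter, the merging period $\tau\in\{1,2,\dots,\infty\}$. With $\tau=\infty$ it never merges.

**Algorithm 1: Splitting and merging**

Given a partition $\pi_0$, repeat for $t=0,1,2,\dots$:

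1. Solve (2) for $\pi_t$. Let $u_t$ be a minimizer, $v_t$ the value and $\beta_t$ a multiplier.
2. If $t$ is a positive multiple of $\tau$, merge the clusters that have the same value of $\beta_t$ (and, for SVMs, the same label).
3. Split each cluster according to the vertex $\lambda$ that maximizes $\langle\lambda,A(\xi)\hat u_t\rangle$, breaking ties in a fixed order. Call the result $\pi_{t+1}$.
4. Stop if no cluster was split.

The gap $\delta_t=F^*-v_t$ is nonincreasing, and $\delta_0\le R$. If the algorithm stops, then $F(u_t)\le v_t$, so $u_t$ is optimal; all later gaps are then taken to be zero. For SVMs, strong convexity and $F_{\pi_t}\le F$ give

$$\|\mathbf w_t-\mathbf w^*\|_2^2\le2\delta_t.$$

### 4.1 Theoretical Analysis

**THEOREM 1.** *Let $0<\varepsilon\le1/2$ and $K\ge1$, and put*

$$\tau_0=\lceil18\,dD\ln(22K/\varepsilon)\rceil,\qquad T=2\tau_0\lceil\log_{4/3}(1/\varepsilon)\rceil.$$

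*If $\tau>\tau_0$ and each of $\pi_0,\dots,\pi_T$ has at most $K$ clusters, then $\delta_T\le\varepsilon R$.*

*The same holds if $d$ and $D$ are replaced by the corresponding dimensions of any integrable $A'(\xi)$ with $\mathbb E\|A-A'\|\le\varepsilon R/20$.*

Appendix A contains the proof. It assigns a volume to each cluster. In a round with little progress, the clusters of a constant fraction of the relevant samples lose a constant fraction of their volume. This can happen to each sample only a limited number of times.

Three of the ingredients have precedents. Volumes of bodies padded by a small ball serve as potentials in contextual search [11]. Charging each round to a fixed measure of mass $d$ parallels Clarkson's use of an optimal basis [4]. That measure comes from an Auerbach basis, as in sampling for $\ell_1$ regression [5].

### 4.2 Large Scale Data and Kernels

The number $K$ enters only through its logarithm, so it can be eliminated.

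**THEOREM 2.** *Start from at most two clusters, and let $0<\varepsilon\le1/2$. In each case below there is a $T$ of the stated order such that $\delta_T\le\varepsilon R$ for every period $\tau\ge T$, including $\tau=\infty$.*

*(a) For $n$ samples or scenarios, $T=O\big(dD\log(n/\varepsilon)\log(1/\varepsilon)\big)$.*

*(b) For an arbitrary law $\mu$, $T=O\big(dD^2\log(dDN/\varepsilon)\log(1/\varepsilon)\big)$. Up to round $T$, each partition has at most $2(TN^2+1)^D$ clusters.*

*(c) For an SVM with a fixed Gaussian kernel and $n$ samples in a fixed ball of $\mathbb R^k$, $T=O\big(\log^{2k+1}(1/\varepsilon)\log(n/\varepsilon)\big)$.*

Appendix B contains the proof. The constants in (a) and (b) are absolute. Part (a) does not depend on the number of pieces of the loss. Part (b) needs no density, margin or tail condition beyond a finite mean. For a model of fixed size, it also shows that polylogarithmically many clusters are used.

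### 4.3 The Cost of Merging

The next theorem shows that a long wait between merges is necessary.

**THEOREM 3.** *Let $\tau,m\ge1$ be integers and $p=2\tau m$. There are instances of the following two kinds, given by numbers of $O(p^3)$ bits.*

*(a) A linear SVM with $C=5$ on a separable set in $\mathbb R^{p+1}$. It has one positive and at most $2p+1$ negative samples, and starts from three clusters.*

*(b) A two-stage linear program with $p$ first-stage variables and the loss $\max(0,r)$. It has at most $2p$ equally likely scenarios, and starts from one cluster.*

*On both, every cluster problem met by Algorithm 1 with period $\tau$ has a unique solution and a unique multiplier. The algorithm stops in round $2\tau(2^m-1)$, and*

$$v_t\le0.6\,F^*\qquad\text{for all }t\le2\tau(2^{m-1}-1).$$

Appendix C contains the proof. In these instances $\log(R/F^*)=O(p^3)$. A bound polynomial in $p$ and $\log(1/\varepsilon)$ therefore requires $\tau=\Omega(p/\log p)$, while Theorem 2 shows that a polynomial period suffices.

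The values $v_t$ increase strictly, so the bound also applies when merging is allowed only after an improvement. The dual of (b) has bounded variables and $p$ side constraints. On this dual, Algorithm 1 with $\tau=1$ is the Bienstock–Zuckerberg algorithm with coarsening in every iteration. That algorithm is thus exponential even without precedence constraints.

A long period has its own cost, since the clusters multiply in the meantime.

**THEOREM 4.** *For every $p\ge4$ and every $\tau\in\{1,\dots,\infty\}$, there is a separable SVM instance in dimension at most $p+1$ on which Algorithm 1 takes $2^{\Omega(\sqrt p)}$ rounds or forms $2^{\Omega(\sqrt p)}$ clusters. The instance has $2^{O(\sqrt p)}$ samples, coordinates of $O(p^3)$ bits, and at most four initial clusters.*

Appendix D contains the proof.

## 5. SYNTHETIC DATA SETS

### 5.1 A Binary Counter

Put $\ell=2\tau$. The variables are $u_{j,a}$ for $1\le j\le m$ and $1\le a\le\ell$. Block $j$ represents bit $j$, and bit 1 is the least significant. A bit is set by raising its variables from 0 to 1, one per round. While this is going on, the signal

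$$\Pi_j=\sum_{i>j}(u_{i,1}-u_{i,\ell})$$

equals 1 for every lower block $j$.

The data consist of *items*, each with an affine residual. An item is *violated* when its residual is positive.

| Item |  | Residual |
|---|---|---|
| ballast | $O$ | $-1$ |
| first step | $P_{j,1}$ | $1-2\Pi_j-u_{j,1}$ |
| later step | $P_{j,a}$, $\ 2\le a\le\ell$ | $2u_{j,a-1}-1-u_{j,a}$ |
| shield | $S_{j,a}$, $\ a\in\mathcal A$ | $1-4\Pi_j-2u_{j,a}$ |

Here $\mathcal A=\{2\}$ if $\tau=1$, and $\mathcal A=\{2,\dots,\ell\}\setminus\{\tau+1\}$ otherwise. There are at most $2p$ items.

List the ballast first. List the other items by increasing $j$, then by increasing $a$, with $P_{j,a}$ before $S_{j,a}$. The first item of a cluster is its *leader*. Let $\Theta=2^{c_0p}$, where $c_0$ is a large absolute integer. If item $i$ is the $s$-th from the end of the list, give it weight $\omega_i=\Theta^{2ps}$. A cluster then behaves almost exactly like its leader.

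The signal makes the steps of the lower blocks inactive, so that a merge forgets them. The shields hide the violated steps of the higher blocks. When those steps are separated from the current step, a shield leads them, and that shield is satisfied in the next round. Table 1 shows a small run.

**Table 1: The run for $\tau=1$ and $m=2$.**

| $t$ | Block 1 | Block 2 | Violated clusters after round $t$ |
|---|---|---|---|
| 0 | 00 | 00 | $\{P_{1,1},S_{1,2},P_{2,1},S_{2,2}\}$ |
| 1 | 10 | 00 | $\{P_{1,2}\}$, $\{S_{1,2},P_{2,1},S_{2,2}\}$ |
| 2 | 11 | 00 | $\{P_{2,1},S_{2,2}\}$ |
| 3 | 00 | 10 | $\{P_{2,2}\}$, $\{S_{2,2}\}$ |
| 4 | 00 | 11 | $\{P_{1,1},S_{1,2}\}$ |
| 5 | 10 | 11 | $\{P_{1,2}\}$, $\{S_{1,2}\}$ |
| 6 | 11 | 11 | none |

### 5.2 The Two Instances

Renumber the variables as $u_1,\dots,u_p$, by decreasing $j$ and then increasing $a$. The step of variable $e$ has coefficient $-1$ on $u_e$, and otherwise involves only earlier variables. Put $\gamma_e=\Theta^{-2(e-1)}$, and let $r_i$ be the residual of item $i$. The linear program is

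$$\min_{u\in[0,2]^p}\ \sum_e\gamma_eu_e+\sum_i\omega_i\max(0,r_i(u)). \tag{5}$$

For the SVM, put $z_e=\sqrt{\gamma_e}\,u_e$ and write $r_i=r_i(0)-\langle\mathbf n_i,\mathbf z\rangle$. The positive sample is the origin. The negative samples are an *anchor* $(1,\mathbf 0)$ and the points

$$\mathbf x_i=\big(1-\omega_ir_i(0),\ \omega_i\mathbf n_i\big).$$

Consider a classifier of the form

$$\mathbf w=-2(1,\mathbf z),\qquad b=1. \tag{6}$$

The origin and the anchor lie on its margins, and $\mathbf x_i$ has hinge residual $1+\langle\mathbf w,\mathbf x_i\rangle+b=2\omega_ir_i$. The initial clusters are the origin, the anchor, and the set of all items.

## 6. CONCLUSIONS

Splitting clusters converges in polynomially many rounds for every polyhedral loss and every distribution. Merging never lowers the current value, yet frequent merging can make the method exponential.

The results have limits. They concern Algorithm 1, and not the heuristic of [18], which uses kernel $k$-means and deletes samples. When $g$ is linear, Theorem 1 controls the value and the multipliers, but not $F(u_t)$. Theorem 4 covers periodic merging only. Whether some other merging rule gives polynomially many rounds and clusters, while splitting only along the solutions of the cluster problems, remains open.

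# APPENDIX

## A. PROOF OF THEOREM 1

We prove the version with $A'$, which includes the case $A'=A$. Put

$$\zeta=\varepsilon R/20,\qquad \rho=\zeta/K,\qquad \mathrm{err}(c)=\mathbb E\big[\|A-A'\|\mathbf 1_c\big].$$

**The volume of a cluster.** Work in the span of the matrices $A'(\xi)$, modulo the null space of $\|\cdot\|$. This is a normed space of dimension at most $D$. Let $\mathcal B$ be its unit ball. For a set $c$ of samples, define

$$Z(c)=\{\mathbb E[\theta A'\mathbf 1_c]:\ |\theta(\xi)|\le1\},\qquad \Psi(c)=\mathrm{vol}\big(Z(c)+\rho\mathcal B\big).$$

The set $Z(c)$ is compact, convex and symmetric. Its support function is $h_c(y)=\mathbb E[|y(A')|\mathbf 1_c]$. For $c'\subseteq c$ we have $Z(c)=Z(c')+Z(c\setminus c')$, so $\Psi$ is monotone. Moreover,

$$\rho\mathcal B\subseteq Z(c)+\rho\mathcal B\subseteq(R+\zeta+\rho)\mathcal B\subseteq(22K/\varepsilon)\rho\mathcal B.$$

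When step 3 divides $c$ into parts, call a part $c'$ *light* if $\Psi(c')\le\frac23\Psi(c)$, and *heavy* otherwise. An undivided cluster is its own heavy part. During a sequence of rounds without merges, each sample falls in a light part at most

$$M=D\log_{3/2}(22K/\varepsilon) \tag{7}$$

times.

We claim that for a heavy part $c'$ and every functional $y$ of dual norm at most 1,

$$h_{c\setminus c'}(y)\le\tfrac12\big(h_{c'}(y)+\rho\big). \tag{8}$$

Let $Q=Z(c')+\rho\mathcal B$ and $\kappa=h_{c'}(y)+\rho$, so that $|y|\le\kappa$ on $Q$. Choose $V\in Z(c\setminus c')$ with $y(V)=h_{c\setminus c'}(y)$. We may assume that this number is positive. Measured in units of $V$, each chord of $Q$ parallel to $V$ has length at most $2\kappa/y(V)$. Adding the segment $[-V,V]$ lengthens each such chord by 2. By Fubini's theorem,

$$\Psi(c)\ge\mathrm{vol}(Q+[-V,V])\ge\big(1+y(V)/\kappa\big)\Psi(c').$$

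Since $\Psi(c)<\frac32\Psi(c')$, this proves (8).

**A fixed measure.** Suppose that rounds $s,\dots,s+\tau_0-1$ contain no merge, and put $\beta=\beta_s$. Then $\beta$ is constant on all the clusters of these rounds. The functions

$$\xi\mapsto\langle\alpha^*-\beta,A'x\rangle,\qquad x\in\mathbb R^{p+1},$$

form a subspace of $L^1(\mu)$ of dimension at most $d$.

Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Take such a basis $f_1,f_2,\dots$ and put $\nu(L)=\sum_j\mathbb E[|f_j|\mathbf 1_L]$. The measure $\nu$ has mass at most $d$. For every $f$ in the subspace and every measurable $L$,

$$\mathbb E[|f|\mathbf 1_L]\le\nu(L)\,\mathbb E|f|. \tag{9}$$

**A slow round.** Call a round $t$ in this window *slow* if $\delta_t\ge\max(\frac34\delta_s,\varepsilon R)$. Let $L_t$ be the union of its light parts. We show that $\nu(L_t)>1/7$.

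Write $r=A\hat u_t$ and $\varphi=\langle\alpha^*-\beta,r\rangle$. For $c\in\pi_t$, let $\beta_c$ be the value of $\beta$ on $c$, and put

$$e_c=\sigma(\mathbb E[r\mathbf 1_c])-\langle\beta_c,\mathbb E[r\mathbf 1_c]\rangle\ge0,\qquad e=\sum_ce_c.$$

By (3) for round $s$,

$$e=v_t-g(u_t)-\mathbb E\langle\beta,r\rangle\le v_t-v_s=\delta_s-\delta_t\le\delta_t/3.$$

The same identity and (4) give $\mathbb E\varphi\ge\delta_t+e$. Hence $P=\mathbb E\varphi_+$ satisfies

$$P\ge4e,\qquad P\ge20\zeta,\qquad \mathbb E|\varphi|\le2P. \tag{10}$$

Let $c'$ be a heavy part of $c$, and let $\lambda$ be its maximizing vertex. The functional $y(\cdot)=\langle\lambda-\beta_c,(\cdot)\,\hat u_t\rangle$ has dual norm at most 1. On $c'$,

$$\varphi_+\le\sigma(r)-\langle\beta_c,r\rangle=y(A).$$

So $c'$ contributes at most $H=\mathbb E[y(A)\mathbf 1_{c'}]$ to $P$, and $|H-h_{c'}(y)|\le\mathrm{err}(c')$. There are two cases.

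*The part $c'$ is the only heavy part of $c$.* By (8),

$$e_c\ge\mathbb E[y(A)\mathbf 1_c]\ge H-h_{c\setminus c'}(y)-\mathrm{err}(c\setminus c')\ge\tfrac12(H-\rho)-\mathrm{err}(c).$$

Thus $H\le2e_c+\rho+2\,\mathrm{err}(c)$.

*There is another heavy part $c''$ of $c$.* Applying (8) to both parts gives

$$h_{c'}(y)\le\tfrac12(h_{c''}(y)+\rho),\qquad h_{c''}(y)\le\tfrac12(h_{c'}(y)+\rho).$$

Thus $h_{c'}(y)\le\rho$ and $H\le\rho+\mathrm{err}(c')$.

Each $e_c$ is therefore charged at most once, however many parts $c$ has. There are at most $K$ parts in all. So the heavy parts contribute at most $2e+K\rho+2\zeta\le P/2+3\zeta$ to $P$.

Now let $\varphi'=\langle\alpha^*-\beta,A'\hat u_t\rangle$. Since $\mathbb E|\varphi-\varphi'|\le\zeta$, (10) gives

$$\mathbb E[|\varphi'|\mathbf 1_{L_t}]\ge P/2-4\zeta\ge0.3P,\qquad \mathbb E|\varphi'|\le2.05P.$$

By (9), $\nu(L_t)\ge0.3/2.05>1/7$.

**Counting rounds.** By (7), $\sum_t\nu(L_t)\le dM$ over the window. The window thus has at most $7dM<\tau_0$ slow rounds. As the gaps do not increase, its last round has gap below $\max(\frac34\delta_s,\varepsilon R)$.

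Because $\tau>\tau_0$, any $2\tau_0$ consecutive rounds contain $\tau_0$ consecutive rounds without a merge. Starting from $\delta_0\le R$, we obtain $\delta_T\le\varepsilon R$. ∎

## B. PROOF OF THEOREM 2

(a) Apply Theorem 1 with $K=n$.

(b) The splits of the first $T$ rounds are determined by the signs of $\langle\lambda-\lambda',A\hat u_t\rangle$ over pairs of vertices $\lambda,\lambda'$. These are $h\le TN^2/2$ linear functionals on a space of dimension $D$. An arrangement of $h$ hyperplanes in such a space has at most

$$\sum_{i\le D}2^i\binom hi\le(2h+1)^D$$

faces. Every cluster is a union of intersections of faces with initial clusters. So there are at most $2(TN^2+1)^D$ clusters.

Let $T_1=(2dDN/\varepsilon)^{c}$ for a large absolute constant $c$, and let $K=2(T_1N^2+1)^D$. Then $\log(K/\varepsilon)=O(D\log(dDN/\varepsilon))$. The number $T$ in Theorem 1 has the stated order, and it is at most $T_1$ when $c$ is large. Hence the hypothesis on $K$ holds.

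(c) After rescaling the inputs, the Gaussian kernel has the feature map

$$\Phi(\mathbf x)=e^{-\|\mathbf x\|_2^2/2}\big(\mathbf x^{\otimes j}/\sqrt{j!}\big)_{j\ge0}.$$

Let $\Phi'$ keep the terms with $j\le J$. Then $\|\Phi(\mathbf x)-\Phi'(\mathbf x)\|_2^2$ is the probability that a Poisson variable of mean $\|\mathbf x\|_2^2$ exceeds $J$. Some $J=O(\log(1/\varepsilon))$ makes it at most $(\varepsilon/20)^2$.

Define $A'$ from $\Phi'$, working in the finite-dimensional span of both sets of features. For every sample,

$$\|A\|\ge2Cn\sqrt{Cn},\qquad \|A-A'\|\le2Cn\sqrt{Cn}\cdot\varepsilon/20.$$

Both dimensions of $A'$ are at most $\binom{J+k}{k}+2=O(\log^k(1/\varepsilon))$. Apply the second statement of Theorem 1 with $K=n$. ∎

## C. PROOF OF THEOREM 3

**The intended states.** For $t<\ell(2^m-1)$, write $t=k\ell+a$ with $0\le a<\ell$. Let $j$ be the lowest zero bit of $k$. Define the state $\bar u(t)\in\{0,1\}^p$ as follows.

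- If $a=0$, each block is all ones or all zeros according to the corresponding bit of $k$.
- If $a\ge1$, the blocks above $j$ are as for $a=0$. Block $j$ has ones in exactly its first $a$ positions, and the lower blocks are zero.

The final state, at $t=\ell(2^m-1)$, is all ones.

Substitute $\bar u(t)$ in the residuals. The items with residual zero are exactly the steps whose own variable is 1. We call them *tight*. Before the final state, the violated items are the next step $X_t=P_{j,a+1}$ and the members of

$$W_t=\{S_{j,b}:b\in\mathcal A,\ b>a\}\ \cup\ \{P_{i,1},\,S_{i,b}:\ b\in\mathcal A,\ i>j,\ \text{bit }i\text{ of }k\text{ is }0\}.$$

They have residual 1. All remaining items have residual at most $-1$. The set $W_t$ contains $S_{j,\ell}$, and $X_t$ precedes all its members in the list. No item is violated in the final state.

**Solving one cluster problem.** Say that a partition of the items *fits* $t$ if every tight step of $\bar u(t)$ is a leader and every other leader has negative residual at $\bar u(t)$. In the SVM, the origin and the anchor form two further clusters.

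*Claim. For a partition that fits $t$, the solution and the multiplier are unique. Every coordinate of $u$ is within $1/(100p)$ of $\bar u(t)$, where for the SVM $u$ is defined by (6). The clusters led by tight steps have total weighted residual zero and pairwise distinct positive multipliers. The other clusters of items have negative total weighted residual and multiplier zero.*

Let $E$ be the set of variables equal to 1 in $\bar u(t)$. For $f\in E$, let $\omega(f)$ be the weight of its step. Let $\tilde r_f=\sum_i\omega_ir_i/\omega(f)$, summed over the cluster which that step leads. Each coefficient of $\tilde r_f$ is within $8\Theta^{-2p}$ of the corresponding coefficient of the step. The ordering of the variables and the bound $\gamma_f/\gamma_e\le\Theta^{2p-2}$ give

$$G_{ef}:=\frac{\gamma_f}{\gamma_e}\,\frac{\partial\tilde r_f}{\partial u_e}=-\mathbf 1[e=f]+O(\Theta^{-2}).$$

Consider the equations $\tilde r_f(u)=0$ for $f\in E$, together with one of the following sets of equations in $u$ and $(\nu_f)_{f\in E}$:

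$$\text{linear program:}\quad u_e=0\ \ (e\notin E),\qquad 1+\sum_fG_{ef}\nu_f=0\ \ (e\in E);$$

$$\text{SVM:}\quad u_e+\sum_fG_{ef}\nu_f=0\ \ (1\le e\le p).$$

At $\Theta=\infty$, both systems have the solution $u=\bar u(t)$, $\nu_f=1$. They are then triangular up to reordering, with diagonal entries $\pm1$ and other entries of size at most 2. Their inverses therefore have norm $2^{O(p)}$. For $c_0$ large, the actual systems have unique solutions within $1/(100p)$ of these values in each coordinate.

Consequently, every item with nonzero residual at $\bar u(t)$ keeps its sign. Every cluster with a negative leader has negative total weighted residual.

For (5), give the cluster of $f$ the multiplier $\gamma_f\nu_f/\omega(f)\in(0,1)$, and give the others zero. The derivative of the Lagrangian in $u_e$ is $\gamma_e(1+\sum_fG_{ef}\nu_f)$. It is zero for $e\in E$ and positive for $e\notin E$. So the optimality conditions hold with strict complementarity. They force every optimal pair to satisfy the system above, which proves uniqueness.

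For the SVM, give each sample in the cluster of $f$ the dual variable $\alpha_i=2\gamma_f\nu_f/\omega(f)$, and give the other items zero. The system gives

$$\sum_i\alpha_i\omega_i\mathbf n_i=2\mathbf z,\qquad \sum_i\alpha_i\omega_ir_i(0)=2\|\mathbf z\|_2^2.$$

Give the origin $\alpha_+=2+2\|\mathbf z\|_2^2$ and the anchor $\alpha_0=\alpha_+-\sum_i\alpha_i$. Then the two classes balance, and

$$\alpha_0(1,\mathbf 0)+\sum_i\alpha_i\mathbf x_i=2(1,\mathbf z)=-\mathbf w.$$

We have $\sum_i\alpha_i<1/2$, and both $\alpha_0$ and $\alpha_+$ lie in $(1,5)$. So (6) satisfies the optimality conditions. The vector $\mathbf w$ is unique, and $0<\alpha_+<C$ forces $b=1$. The gradients of the $\tilde r_f$ are linearly independent, so the dual variables are unique too. Since $\alpha_0$ exceeds every $\alpha_i$, the anchor is never merged.

Finally, the numbers $\gamma_f/\omega(f)$ are distinct powers of $\Theta^2$, and $|\nu_f-1|\le0.01$. So the positive multipliers are distinct. This proves the claim.

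**The run.** Call $t$ *joint* if $a=0$, or if $\tau\ge2$ and $a=\tau$. We show by induction that $\pi_t$ fits $t$. We also show that, before the final state, $\pi_{t+1}$ divides the items into:

1. a singleton for each tight step of $\bar u(t)$;
2. the cluster $\{X_t\}\cup W_t$ if $t$ is joint, and otherwise the two clusters $\{X_t\}$ and $W_t$;
3. possibly some leftover singletons, which are shields $S_{j,b}$ with $b\le a$ or, only when $a<\tau$, steps of blocks below $j$; there are none if $\tau$ divides $t$;
4. one *pool* containing all other items, led by the ballast.

The initial cluster of items is led by the ballast, so $\pi_0$ fits 0. Its split has the stated form.

Assume that the description holds for $t$. The tight steps at $\bar u(t+1)$ are $X_t$ and some of the earlier tight steps, and all of these are leaders. Every other leader is negative at $\bar u(t+1)$:

- The ballast and the leftover shields are negative.
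- A step of a lower block can be a leader only when $a<\tau$. Then $1\le a+1<\ell$, so the signal is on and the step is negative.
- If $W_t$ is a separate cluster, then $a+1\in\mathcal A$. Its leader is $S_{j,a+1}$, which has just become negative.

Thus $\pi_{t+1}$ fits $t+1$, and the claim applies. There are three cases for the merge and the split in round $t+1$.

*Round $t$ is joint.* Then $a+1\notin\mathcal A$ and $a+1<\ell$, so $W_{t+1}=W_t$. Round $t+1$ is not joint. The cluster $\{X_t\}\cup W_t$ has total weighted residual zero, and all of the nonempty set $W_t$ is violated. Hence $X_t$ has negative residual, and this cluster splits into $\{X_t\}$ and $W_{t+1}$. The pool splits off its only violated member, $X_{t+1}$. Steps of lower blocks that have just become inactive are merged into the pool if $\tau=1$, and are leftovers otherwise.

*Neither $t$ nor $t+1$ is joint.* There is no merge. The cluster $W_t$ splits into the leftover $\{S_{j,a+1}\}$ and $W_{t+1}$. The pool splits off $X_{t+1}$.

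*Round $t+1$ is joint or final.* Then $t$ is not joint, so all tight steps are singletons. Round $t+1$ has a merge, which unites all the other items. The split separates them into $\{X_{t+1}\}\cup W_{t+1}$ and the pool. In the final state nothing is violated, and the algorithm stops.

This completes the induction. The algorithm stops in round $\ell(2^m-1)$. All final residuals are nonpositive, so the SVM data are separable.

**The values.** For $t\le\ell(2^{m-1}-1)$, the variable $u_1=u_{m,1}$ is within $0.01$ of 0. In the final state it is within $0.01$ of 1. The value is $\sum_e\gamma_eu_e$ for (5) and $2+2\sum_e\gamma_eu_e^2$ for the SVM. Since $\gamma_1=1$ and $\sum_{e>1}\gamma_e\le2\Theta^{-2}$, both instances have $v_t\le0.6F^*$ in this range.

The values also increase strictly. The certificate in the claim shows that the solution of round $t$ remains the unique optimum when the inactive clusters are deleted. The active clusters are only kept or refined in $\pi_{t+1}$, and the next solution is different. So $v_{t+1}>v_t$.

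The largest weight is $\Theta^{O(p^2)}$, so all numbers have $O(p^3)$ bits. ∎

## D. PROOF OF THEOREM 4

If $\tau\le\sqrt p$, use Theorem 3(a) with $m=\lfloor p/(2\tau)\rfloor$.

Otherwise let $s=\lfloor\sqrt p\rfloor$, and take the SVM of Section 5 built for period $s$ and $m=1$. No merge occurs in rounds $0,\dots,s-1$, so Appendix C describes these rounds.

For each $J\subseteq\{1,\dots,s-1\}$, add a positive sample $\mathbf x_J$ defined by the identity

$$\langle(1,\mathbf z),\mathbf x_J\rangle=3^{s-|J|}\Big(-1+2\sum_{a\in J}(u_{1,a}-u_{1,a+1})\Big).$$

Its hinge residual at (6) is twice this quantity. The new samples form the fourth initial cluster. All of them have negative residual at the final solution, so the data remain separable.

At the solution of round $a\le s-1$, the bracket is within $0.02$ of $+1$ if $a\in J$, and within $0.02$ of $-1$ otherwise. In round 0 the new cluster is therefore inactive and stays whole.

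Suppose that before round $a\ge1$ the new samples are clustered by the value of $J\cap\{1,\dots,a-1\}$. In each such cluster, the samples with $a\in J$ carry one quarter of the total weight $\sum3^{s-|J|}$. The total residual of the cluster is therefore negative. So the solution of round $a$ is unchanged, and each of these clusters splits according to whether $a\in J$.

After round $s-1$ there are at least $2^{s-1}$ clusters. ∎
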